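# Who Sets the Price? Producer Sizes in a Capacity-Price Game with Uncertain Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacity-price game of Li, Sekar and Zhang, renewable producers build capacity and then bid prices before their output is known. We ask what distribution of sizes this game produces among many identical producers with independent outputs and a fixed demand. The answer is governed by $\theta=(1+\mathrm{CV}^2)/2$, where CV is the coefficient of variation of output. Below $\theta\approx2.044$, every equilibrium with pure capacity choices has one price setter, and every other producer is asymptotically $\min\{\theta,2\}$ times as large. In this range the largest producer sets the price when $\mathrm{CV}<1$, and the smallest does when $\mathrm{CV}>1$. Above $\theta=3/2+\sqrt2$, every such equilibrium with $N$ producers also has a fringe of order $\sqrt N$ small ones. The classification extends to approximate equilibria, which exist for every $\theta$ and for which both thresholds are sharp. Exact equilibria exist for large $N$ when $\mathrm{CV}<1$.

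## 1 Introduction

Small solar and wind plants belong to separate owners, each of whom decides how much to build and what to charge. Li, Sekar and Zhang [1] model this as a two-level game and ask whether total payments approach total investment cost. They single out the socially optimal profile, in which all producers are equally large, and leave the shape of the equilibria to future work. We ask how large each producer is in equilibrium, and which one sets the price.

Related models suggest that identical firms need not choose identical sizes. With deterministic output, the capacity game has a continuum of equilibria [2]. With uncertain demand, duopolists may have to choose unequal capacities [3], [4]. The closest precedent is the advertising model of Ireland [5] and McAfee [6], where one firm is at least twice as large as its rivals and the rivals are all equal. None of these models has independent supply shocks.

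The main obstacle is the price sub-game with many unequal producers. Work on random output has concentrated on duopoly [7], [8]. With deterministic output, a small firm can already earn more per unit than a large one in a triopoly [9]. For more firms, general properties and special configurations are known [10], [11]. Armstrong and Vickers [12] obtain profits proportional to size in a related model, under a symmetry condition. Proposition 1 of [1] asserts such proportionality for the present game, but it fails in general (Section 4.2), and we do not use it.

For fixed demand and i.i.d. outputs, this paper makes three contributions:

1. We find the markups in every price equilibrium, to first order, for arbitrary comparable sizes in a large market near the competitive level of investment.
2. We determine the resulting market structure. A single large price setter gives way to a single small one at $\mathrm{CV}=1$, and higher volatility forces a fringe of small producers.
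3. We show that there is no symmetric equilibrium for any $N\ge2$ when output has a strictly increasing hazard rate. This contradicts Theorem 2 of [1].

Small firms also charge more in [13], through private information about capacity. Here capacities are public and chosen by the producers.

Section 2 gives the model and Section 3 the measures of market structure. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2 Technical preliminaries

### 2.1 Production model

Producer $i\in\{1,\dots,N\}$ pays $\gamma C_i$ for capacity $C_i\ge0$ and generates $C_iZ_i$. The following assumptions hold throughout.

**[A1]** The $Z_i$ are i.i.d., with support $[0,1]$, a bounded continuous density there, and mean $\mu>\gamma>0$.

**[A2]** Demand $D$ is deterministic, and consumers can buy from the grid at price 1.

We choose the unit of energy so that $D=N$, and use this notation:

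- $m_i=\mu C_i$ is the *size* of producer $i$, and $c=\gamma/\mu$ is the cost per unit of size.
- $U_i=Z_i/\mu$ has mean 1 and support $[0,B]$, where $B=1/\mu$.
- $\theta=\mathbb E U^2/2=(1+\mathrm{CV}^2)/2>1/2$.
- $W$ is an independent variable with density $w\mapsto\Pr(U>w)$ on $[0,B]$. Its mean is $\theta$.
- $S_T=\sum_{j\in T}m_jU_j$. Total output is $S$, with variance $\sigma^2$, and $S_{-i}=S-m_iU_i$.

### 2.2 Price sub-game

Producers observe all sizes and bid prices in $[0,1]$ before output is realized. Demand is served in increasing order of bids, with ties ordered uniformly at random. Each producer is paid its own bid. A mixed equilibrium exists by [14, Theorem 5].

A producer served immediately after the set $T$ has expected sales
$$\mathbb E\min\{m_iU_i,(D-S_T)^+\}=m_i\Pr(S_T+m_iW<D).$$
Let $r_i$ be its equilibrium revenue per unit of size. Bidding 1 and being served last would give
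$$\rho_i=\Pr(S_{-i}+m_iW<D).$$
The next two facts have familiar deterministic counterparts [9], [11].

**Proposition 1.** *In every price equilibrium, among producers of positive size:*

1. *$r_i\ge\rho_i$, with equality for at least one producer;*
2. *$m_i\le m_j$ implies $r_i\ge r_j$.*

### 2.3 Capacity game

Profit is $\Pi_i=m_i(r_i-c)$. As in [1], capacity choices are pure.

**Definition 1.** An *$\varepsilon$-equilibrium* is a size profile, together with a price equilibrium for every size profile, such that no producer can earn more than $(1+\varepsilon)\Pi_i$ by changing its size. It is *exact* if $\varepsilon=0$. An *asymptotic equilibrium* is a sequence of $\varepsilon_N$-equilibria with $N\to\infty$ and $\varepsilon_N\to0$.

Every sequence of exact equilibria with $N\to\infty$ is an asymptotic equilibrium.

## 3 Measures of market structure

A producer $k$ with $r_k=\rho_k$ is a *price setter*: it earns only what the leftover demand pays at the grid price. If there are several, we fix any one. The *fringe* consists of the other producers of size at most $1-1/(2\theta)$, and $n_N$ is their number.

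Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(c)$ and $h=\varphi(z)/\sigma$. We define the scaled *markup* and *scarcity* by
$$t_i=\frac{r_i-c}{h},\qquad g=\frac{\Pr(S<D)-c}{h}.$$

A sequence of profiles is *regular* if $g$ is bounded and, for some $K$, all sizes lie in $(0,K]$ and at most one is below $1/K$. Put $\nu_N(A)=\#\{i:m_i\in A\}/\sigma$. The sequence has *type* $(a,\nu)$ if:

- $\nu_N$ converges vaguely on $[0,a)$ to a locally finite measure $\nu$;
- $\nu_N$ tends to infinity on each neighborhood of $a$.

By Helly's theorem, every regular sequence has a subsequence with a type. Changing one size does not change the type.

## 4 Main results

### 4.1 Equal sizes are unstable

**Theorem 1.** *If $Z_i$ has a strictly increasing hazard rate, then for every $N\ge2$ there is no exact equilibrium with equal capacities.*

This covers uniform and truncated normal output. For these laws the planner's symmetric solution is not an equilibrium. The proof of [1, Theorem 2] values every deviation at the rate $\rho_i$, but a producer that shrinks slightly earns more than that.

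### 4.2 Markups in a large market

Let $s(\tau)$, for $\tau\ge1$, be the inverse of
$$\tau(s)=\frac{\Phi(z+s)/\varphi(z+s)}{\Phi(z)/\varphi(z)}.$$
Since $\Phi(x)/\varphi(x)=\int_0^\infty e^{xu-u^2/2}du$, the function $s$ is smooth, strictly increasing and strictly concave, with $s(1)=0$.

Given a bounded function $w$ on $[1,\infty)$, define
$$\delta(y)=\sup_{\tau\ge1}\frac{w(\tau)-\theta y}{\tau},\tag{1}$$
$$q_m(\tau)=w(\tau)-\delta(m)\tau-(\theta-1)m,\qquad Q_m(\tau)=\sup_{\tau'\le\tau}q_m(\tau')^+.$$

**Theorem 2.** *For a regular sequence of type $(a,\nu)$, uniformly over producers and price equilibria,*
$$t_i=g+\delta(m_i)-\min_j\psi(m_j)+o(1),\qquad \psi(y)=\delta(y)+(\theta-1)y.\tag{2}$$
*If $\theta\le1$, then $\delta\equiv0$. If $\theta>1$, then $\delta$ is given by (1), where $w:[1,\infty)\to[0,(\theta-1)a]$ is the unique continuous, nondecreasing, concave function such that*
$$\int Q_m(\tau)\,\nu(dm)\le s(\tau),\quad\text{with equality if }w(\tau)<(\theta-1)a.\tag{3}$$

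The premium $\delta$ is convex, nonincreasing and $\theta$-Lipschitz. It satisfies
$$0\le\delta(y)\le((\theta-1)a-\theta y)^+,\tag{4}$$
and the upper bound is attained when $\nu=0$.

The proof also gives $\rho_i=c+h(g-(\theta-1)m_i+o(1))$. For $\theta>1$, smaller producers therefore do better per unit on leftover demand. Proposition 1 of [1] assigns everyone the largest producer's $\rho$, which is then less than a small producer obtains by bidding 1.

### 4.3 Equilibrium sizes

Let $\theta_1\approx2.044$ be the positive root of $4\theta^3-5\theta^2-6\theta-1$, and let $\theta_2=3/2+\sqrt2\approx2.914$.

**Theorem 3.** *Every asymptotic equilibrium is regular for large $N$ and has the following properties.*

1. *Apart from the price setter and the fringe, all producers have size $1+o(1)$, uniformly. Moreover $n_N=O(\sqrt N)$.*
2. *If $\theta<\theta_1$, the fringe is empty for large $N$, and the price setter's size satisfies*
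$$m_k\to\max\{1/\theta,\;1/2\}.$$
*It bids the grid price with probability tending to $\min\{(\theta-1)^2,1\}$. For large $N$, no other producer bids that price with positive probability.*
3. *If $\theta>\theta_2$, then $n_N=\Theta(\sqrt N)$.*

The ratio $1/\theta$ has a simple explanation. When an ordinary producer adds a unit of size, the common markup falls by 1. When the price setter does, its markup falls by $\mathbb EW=\theta$, because its output competes with itself. Each expands until its markup equals its size times this effect.

Regularity implies $r_i\to c$. The efficiency conclusion of [1] therefore survives in our setting.

### 4.4 Existence

**Theorem 4.**

1. *Asymptotic equilibria exist for every $\theta$.*
2. *If $\theta_1\le\theta\le\theta_2$, every prescribed fringe count $n_N=o(\sqrt N)$, including zero, occurs in an asymptotic equilibrium. In it, the price setter has size $1/2$ and the fringe producers have size $\theta/(2\theta+1)$.*
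3. *If $\theta<1$, an exact equilibrium exists for all large $N$.*

Part 2 shows that both thresholds in Theorem 3 are sharp.

**Examples.** Uniform output has $\theta=2/3$. In the limit, the price setter is $3/2$ times as large as its rivals and bids the grid price with probability $1/9$. As $\mathrm{CV}\to0$, the size ratio approaches the factor 2 of [5], [6].

A plant that runs near full capacity with probability $\pi$, and near zero otherwise, has $\theta\approx1/(2\pi)$. The price setter becomes the smallest producer at $\pi\approx1/2$, and a fringe is forced below $\pi\approx0.172$.

## 5 Conclusions and future work

With independent outputs and fixed demand, the coefficient of variation decides who sets the price and whether a fringe must form. For $\theta\ge1$ we have constructed only asymptotic equilibria, and exact existence remains open. Mixed capacity choices, correlated outputs and random demand are also not covered.

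## Appendix A: Proof for Proposition 1

Let $T(p)$ be the random set of producers bidding below $p$. Put
$$x_i(p)=\Pr(i\in T(p)),\qquad u_i(p)=p\Pr(S_{T(p)\setminus i}+m_iW<D).$$
The function $u_i$ is left-continuous. It bounds the unit revenue from bidding $p$, and equals it except at countably many $p$. Hence $u_i\le r_i$ everywhere.

Call $i$ *active* at $p$ if $u_i(p)=r_i$. It is active at almost all of its bids. If $i$ has an atom at $p>0$, being served last in a tie at $p$ cannot reduce its sales, since otherwise it would earn less than $u_i(p)$.

*Part 1.* We have $r_i\ge u_i(1)\ge\rho_i$. Let $\bar p$ be the highest point of all supports. Choose $k$ with an atom at $\bar p$ if there is one, and otherwise with $\bar p$ in its support. The remark on ties, or left-continuity, gives $r_k=\bar p\rho_k\le\rho_k$.

*Part 2.* Since $m_i\le m_j$,
$$u_j(p)\le p\Pr(S_{T(p)\setminus\{i,j\}}+m_iW<D)\le u_i(p)+x_j(p).$$
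Producer $j$ has active points with $x_j(p)$ arbitrarily small, so $r_j\le r_i$. ∎

## Appendix B: Proof for Theorem 1

Suppose all sizes equal $m$. Then $m>0$, since entry into an empty market is profitable. Proposition 1 gives $r_i=\rho_i$ for all $i$.

Let $S'=S_{\{3,\dots,N\}}$. If producer 1 moves to size $y$, then
$$\rho_1(y)=\Pr(S'+mU+yW<D),\qquad \rho_2(y)=\Pr(S'+yU+mW<D).$$
Its profit is at least $y(\rho_1(y)-c)$ for all $y$, and at least $y(\rho_2(y)-c)$ for $y\le m$. Both bounds are tight at $m$, so
$$\rho_1(m)-c+m\rho_1'(m)=0,\qquad \rho_2'(m)\ge\rho_1'(m).\tag{5}$$

Let $f_U$ and $\bar F$ be the density and survival function of $U$, and put $X=(D-S')/m$. Differentiating and pairing $u$ with $X-u$ gives
$$m(\rho_1'-\rho_2')(m)=\mathbb E\Big[\mathbf 1_{X>0}\int_{X/2}^{X}(2u-X)\big(f_U(u)\bar F(X-u)-f_U(X-u)\bar F(u)\big)du\Big].$$
By the hazard rate assumption, the integral is positive for $0<X<2B$. It vanishes for $X\ge2B$. So (5) forces $\Pr(0<X<2B)=0$.

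The support of $X$ is an interval with right endpoint $D/m>0$, so $X\ge2B$ almost surely. Then $\rho_1(m)=1$ and $\rho_1'(m)=0$, contradicting (5). ∎

## Appendix C: Proof for Theorem 2

### C.1 A local limit lemma

From here on, $K$ denotes constants independent of $N$.

**Lemma 1.** *The density of $S$ is at most $K/\sigma$, also when one $U_j$ is replaced by $W$. If $\max_jm_j/\sigma\to0$, the density of $(S-\mathbb ES)/\sigma$ converges uniformly to $\varphi$.*

*Proof.* By [15, Theorem 1.2], if independent $X_j$ have densities at most $K$ and $\sum a_j^2=1$, then $\sum a_jX_j$ has density at most $\sqrt2K$. This gives the first claim.

For the second, take $a_j\propto m_j$ and let $\chi$ be the characteristic function of the standardized $U$. Then $\chi\in L^2$, $|\chi(t)|\le e^{-t^2/4}$ near zero, and $|\chi|\le\beta<1$ elsewhere. Hölder's inequality with exponents $a_j^{-2}$ gives
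$$\int_{|t|>L}\prod_j|\chi(a_jt)|\,dt\le\int_{|t|>L}e^{-t^2/4}dt+\max_j a_j^{-1}\beta^{a_j^{-2}-2}\|\chi\|_2^2.$$
The central limit theorem and Fourier inversion finish the proof. ∎

### C.2 Expansion of revenues

Regularity gives $\sigma\asymp\sqrt N$ and $(D-\mathbb ES)/\sigma\to z$. Put $s_T=\sum_{j\notin T}m_j/\sigma$. Uniformly in $T$ and $i$, we have $\Pr(S_T<D)=\Phi(z+s_T)+o(1)$ and
$$\Pr(S_{T\setminus i}+m_iW<D)=\Pr(S_T<D)-\frac{\varphi(z+s_T)}{\sigma}m_i(\theta-\mathbf 1_{i\in T})+o(1/\sigma).\tag{6}$$
Indeed, if $s_T\le N^{1/3}$, then $\operatorname{Var}S_T\sim\sigma^2$ and Lemma 1 applies. Otherwise both probabilities are $1-O(N^{-2/3})$ by Chebyshev's inequality.

In particular $\rho_i=c+h(g-(\theta-1)m_i+o(1))$. Also $u_i-u_j=O(h)$, so all $t_i$ are bounded by Proposition 1.

Let $s_p=\mathbb Es_{T(p)}$ and $\tau_p=\tau(s_p)$, and set
$$V(p)=\frac ch\log\frac{p\Pr(S_{T(p)}<D)}{c}.$$
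Since $\operatorname{Var}s_{T(p)}\le Ks_p/\sigma$, we may replace $s_{T(p)}$ by $s_p$ inside $\varphi$ and $\Phi$, with mean error $o(1)$. Averaging (6) and taking logarithms gives, uniformly,
$$t_i\ge V(p)-m_i(\theta-x_i(p))/\tau_p-o(1),\tag{7}$$
with equality up to $o(1)$ when $i$ is active at $p$.

Define $f_N(y)=\sup_p[V(p)-\theta y/\tau_p]$. Every producer has active points with $x_i$ arbitrarily small, so $t_i=f_N(m_i)+o(1)$. The $f_N$ are convex, nonincreasing and $\theta$-Lipschitz. Pass to a subsequence on which they converge to $f$, and put $\delta=f-f(a)$.

The identity $\min_i(r_i-\rho_i)=0$ now yields (2). It remains to show that every such limit $\delta$ is the function in the theorem.

Put $\omega(p)=\tau_p(V(p)-f(a))$. For fixed $L$ and $\tau_p\le L$, (7) reads
$$m_i(1-x_i(p))\ge\omega(p)-\delta(m_i)\tau_p-(\theta-1)m_i-o(1),\tag{8}$$
again with equality at active points. The left sides sum to $O(\sigma)$, while the number of producers of size $a+o(1)$ has larger order. For one of these the left side is $o(1)$, so $\omega(p)\le(\theta-1)a+o(1)$.

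For $\tau_p>L$, (7) gives $V(p)-f(a)\le\theta a/L+o(1)$. Letting $L\to\infty$ proves the upper bound in (4). Thus $\delta$ vanishes just below $a$. Being convex and nonincreasing, it also vanishes above $a$. This proves (4) and settles $\theta\le1$.

### C.3 The limit equation

Let $\theta>1$. If someone has an atom at $p$, the remark on ties gives $\Phi(z+s_p)=\Phi(z+s_{p+})+o(1)$. So the jumps of $s_p$ that meet a bounded range are $o(1)$. Since almost all bids are active, every $\tau>1$ is a limit of values $\tau_{p_N}$ at active points.

If $p$ is active, $\tau_p\le L$ and $p'>p$, then (8) and $\delta\ge0$ give $\omega(p')\le\omega(p)+o(1)$. If $p'<p$ and $\tau_{p'}=\tau_p$, then $\omega(p')<\omega(p)$. Hence the nondecreasing function
$$w_N(\tau)=\sup\{\omega(p):\tau_p\le\tau\}$$
satisfies $w_N(\tau_p)=\omega(p)+o(1)$ at such active points.

Along a subsequence, $w_N$ converges at continuity points to a left-continuous nondecreasing $w$ with values in $[0,(\theta-1)a]$. Set $w(1)=w(1+)$. Passing to the limit in $f_N$ gives (1).

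Fix a continuity point $\tau>1$ and active $p_N$ with $\tau_{p_N}\to\tau$. We claim that, uniformly in $i$,
$$m_i(1-x_i(p_N))=Q_{m_i}(\tau)+o(1).\tag{9}$$
For the lower bound, apply (8) at active points approaching each continuity point $\tau'<\tau$, and use the monotonicity of $x_i$.

For the upper bound, suppose $x_i(p_N)<1$. Then $i$ is active at some $p'\ge p_N$ with $x_i(p')$ arbitrarily close to $x_i(p_N)$. Equality in (8) bounds the left side of (9) by $\sup_{\tau'\le\tau}q_{m_i}(\tau')+o(1)$.

If $w(\tau)<(\theta-1)a'$ with $a'<a$, the last bound is negative for $m_i>a'$. All those producers then have $x_i(p_N)=1$ exactly. Summing (9) over sizes at most $a'$ and dividing by $\sigma$ gives equality in (3). In general, the same sum with $a'\uparrow a$ gives the inequality. Left-continuity extends (3) to all $\tau>1$, and letting $\tau\downarrow1$ covers $\tau=1$.

### C.4 Concavity

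Suppose $w$ lies strictly below one of its chords, of slope $\beta\ge0$. As $w$ is lower semicontinuous, $w(\tau)-\beta\tau$ has a minimizer $\tau_0$ in the interior of the chord's interval. There $w(\tau_0)<(\theta-1)a$, so (3) is an equality. The set $\{m:Q_m(\tau_0)>0\}$ is bounded away from $a$ and has finite $\nu$-mass.

Let $A=\{m:q_m(\tau_0)=Q_m(\tau_0)>0\}$ and $\Lambda=\int_A(\beta-\delta)\,d\nu$. For $m\in A$ and small $|u|$,
$$Q_m(\tau_0+u)\ge Q_m(\tau_0)+(\beta-\delta(m))u.$$
For $m\notin A$, the function $Q_m$ is nondecreasing and is constant on a left neighborhood of $\tau_0$. It also satisfies $Q_m(\tau_0+u)\ge Q_m(\tau_0)-\beta|u|$ for small $u<0$, uniformly in $m$.

By (3) and dominated convergence,
$$s(\tau_0+u)\ge s(\tau_0)+\Lambda u\quad(u>0),\qquad s(\tau_0+u)\ge s(\tau_0)+\Lambda u-o(|u|)\quad(u<0).$$
Thus $\Lambda=s'(\tau_0)$, and the first inequality contradicts the strict concavity of $s$. So $w$ is concave, and hence continuous.

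### C.5 Uniqueness

Let $w$ and $\tilde w$ be two solutions. The function $\Delta=(w-\tilde w)/\tau$ is continuous on $[1,\infty]$ and vanishes at infinity. Suppose its maximum is positive, and let $\tau_*$ be its largest maximizer. Then (3) is an equality for $\tilde w$ near $\tau_*$.

Put $J_m=(w-\theta m)/\tau$, so that $q_m=m+\tau(J_m-\delta(m))\le m$. Define $\tilde J_m$ likewise. Both are quasi-concave. Call $m>0$ *early* if $\tilde J_m$ has a maximizer in $[1,\tau_*]$, and *late* otherwise.

If $m$ is early, $\tilde J_m$ is nonincreasing beyond $\tau_*$. So $J_m=\tilde J_m+\Delta$ also has a maximizer in $[1,\tau_*]$, and $Q_m(\tau_*)=\tilde Q_m(\tau_*)=m$.

If $m$ is late, $\tilde J_m$ and $\Delta$ have no common maximizer. Hence $\delta(m)<\tilde\delta(m)+\Delta(\tau_*)$, that is, $q_m(\tau_*)>\tilde q_m(\tau_*)$. Moreover $\tilde q_m$ is nondecreasing on $[1,\tau_*]$: either it is concave with a maximizer beyond $\tau_*$, or $\tilde\delta(m)=0$. So $\tilde Q_m(\tau_*)=\tilde q_m(\tau_*)^+$.

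Thus $Q_m(\tau_*)\ge\tilde Q_m(\tau_*)$ for every $m$. By (3) and continuity in $m$, equality holds on $\operatorname{supp}\nu$. Every late $m$ in this support must therefore have $\tilde q_m(\tau_*)<0$.

Choose $a'<a$ with $(\theta-1)a'>\tilde w(\tau_*)$. The late sizes in $\operatorname{supp}\nu\cap[0,a']$ are exactly those with $\tilde Q_m(\tau_*)=0$, so they form a compact set. Hence $\tilde Q_m$ stays zero on a common right neighborhood of $\tau_*$ for these sizes and for all $m>a'$. For early sizes it stays equal to $m$.

So $\int\tilde Q_m\,d\nu$ is constant there, although it equals the strictly increasing function $s$. This contradiction gives $w\le\tilde w$, and symmetry gives equality. ∎

## Appendix D: Proof for Theorem 3

### D.1 Equilibria are regular

Some size is positive, since otherwise entry is profitable. Let $k$ be the price setter, $n$ a largest producer, and $d=\rho_k-c\ge0$.

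**Step 1: $d\to0$.** A producer $i\ne k$ moving to $y\le m_k$ obtains a unit revenue of at least $\rho_k-Ky/\sigma$, by Proposition 1 and Lemma 1. Hence
$$\Pi_i\gtrsim d\min\{m_k,d\sigma\}\gtrsim d^2m_k.\tag{10}$$
Some $i\ne k$ has $\Pi_i\le m_i=O(\sigma/\sqrt N)$. So $d^2m_k=o(\sigma)$, and $\Pi_k=dm_k=o(\sigma)$ because $m_k=O(\sigma)$.

Producer $k$ itself obtains at least $\rho_k-Ky/\sigma$ at any size $y$, so $\Pi_k\gtrsim d^2\sigma$. Thus $d\to0$. Since $r_n\le r_k$, also $\Pi_n\le dm_n=o(\sigma)$.

**Step 2: $m_n/\sigma\to0$.** Otherwise pass to a subsequence on which $m_n/\sigma$ has a positive limit and $m_k/\sigma$ converges. Take $(j,Y)=(k,W)$ if the latter limit is positive, and $(j,Y)=(n,U)$ otherwise. In both cases $m_j/\sigma\to\alpha>0$ and $\Pr(S_{-j}+m_jY<D)\to c$. The second case uses Lemma 1.

The variables $(D-S_{-j})/\sigma$ have variance at most 1 and are tight because $0<c<1$. A subsequential limit $R$ is a constant plus a convergent series of independent multiples of $U-1$, plus a possibly degenerate Gaussian. Each summand has interval support, so $R$ does too.

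We have $\Pr(R>\alpha Y)=c$. Since $\Pi_j=o(\sigma)$, deviations to size $y\sigma$ give $\Pr(R>yW)\le c$ for all $y>0$. It follows that $\Pr(R>0)=c$ and $\Pr(0<R<\alpha B)=0$. This disconnects the support of $R$, a contradiction.

**Step 3: sizes are comparable.** Now $\Pr(S<D)\to c$, and the local limit in Lemma 1 applies. If producer $n$ moves to $y\le m_n$, then
$$\rho_n(y)-c=d+h\big((\theta-1)m_k+m_n-\theta y\big)+o(hm_n).$$
Taking $y=m_n/(4\theta)$ and using $\theta>1/2$ gives $dm_n\ge\Pi_n\gtrsim m_n^2/\sigma$. On the other hand, the deviation of $k$ to $2m_k$ gives $d\lesssim m_k/\sigma$. So $m_k\asymp m_n$ and $d\asymp m_n/\sigma$. By (10), every $\Pi_i\gtrsim m_n^2/\sigma$.

Next, $|r_i-r_k|\le2\max_T\Pr(|S_T-D|\le Bm_n)$. If $\operatorname{Var}S_T\ge\sigma^2/2$, this probability is $O(m_n/\sigma)$ by Lemma 1. Otherwise $D-\mathbb ES_T\gtrsim\sigma^2/m_n$, and Chebyshev's inequality gives $O(m_n^2/\sigma^2)$.

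Hence $r_i-c\lesssim m_n/\sigma$, which forces $m_i\gtrsim m_n$. Since $\mathbb ES=N+O(\sigma)$, all sizes are of order 1. Finally $g$ is bounded because $d=O(h)$.

### D.2 Sizes

It suffices to consider subsequences on which the type $(a,\nu)$ exists, $g$ converges and $m_k\to m_0$. We write $g$ for its limit. The limiting markup at size $y$ is $t(y)=g-\psi(m_0)+\delta(y)$.

Suppose a producer of size $m$ moves to a bounded size $y>0$. The type is unchanged, and $g$ becomes $g+m-y+o(1)$. Let $\lambda$ be the least value of $\psi$ among its rivals. By Theorem 2, its new markup is
$$\max\{g+m-\theta y,\;\;g+m-y+\delta(y)-\lambda\}+o(1).\tag{11}$$
For the price setter, $y(g+m_0-\theta y)$ must peak at $m_0$. Therefore
$$g=(2\theta-1)m_0,\qquad t(m_0)=\theta m_0.\tag{12}$$
If $m$ is a limit of sizes of other producers, (11) gives
$$y(t(y)+m-y)\le m\,t(m)\quad\text{for all }y>0.\tag{13}$$
For any subgradient $-\kappa$ of $t$ at $m$, substituting the supporting line into (13) yields
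$$t(m)=(1+\kappa)m.\tag{14}$$

Put $b=(1-1/\theta)a$. By (4), we may take $\kappa=0$ whenever $m\ge b$. So $t(a)=a$, and every limit size $m\ge b$ equals $a$. By the definition of type, only $O(\sqrt N)$ producers lie below any fixed $a'<a$. Since $\sum m_i=N+O(\sqrt N)$, we get $a=1$. This proves part 1.

Suppose a limit size $m<b$ exists. Then $0<\kappa\le\theta$, and convexity gives $\delta(m)\le\kappa(b-m)$. With (14), this yields
$$(1+2\kappa)m\le1+\kappa b.$$
Put $v=\sqrt{1+\kappa}$. Taking $y=(1+m)/2$ in (13) and using $t\ge1$ gives $(2v-1)m\ge1$. Eliminating $m$ and dividing by $v-1$, we obtain
$$2/b\le2v+1-1/v.$$
The right side increases in $v$, so the inequality holds at $v=\sqrt{1+\theta}$. There it is equivalent to $4\theta^3-5\theta^2-6\theta-1\ge0$. So for $\theta<\theta_1$ the fringe is eventually empty.

If $n_N=o(\sqrt N)$, then $\nu=0$ and $t(y)=1+(\theta-1-\theta y)^+$. Equation (12) gives $m_0=\max\{1/\theta,1/2\}$. For $\theta\ge2$ this means $g=\theta-1/2$. By the first entry of (11), a producer of size 1 can then earn the scaled profit $(2\theta+1)^2/(16\theta)$. This exceeds its current profit 1 when $\theta>\theta_2$, which proves part 3.

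It remains to find the atom in part 2. Since $u_k(1)\ge\rho_k=r_k$, producer $k$ is active at 1. No rival has an atom there, since (6) would give $u_k(1)>\rho_k$.

Let $\bar p$ be the top of the rivals' supports. If $\bar p<1$, then $k$ never bids in $[\bar p,1)$, where it would earn $p\rho_k<r_k$. A rival reaching $\bar p$, chosen as in Appendix A, would then gain by bidding just below 1. So some rival $j$ is active at 1, with $x_j(1)=1$.

As $\tau_p\to1$ at $p=1$, equality in (7) for $j$ gives $V(1)\to\theta$. Equality for $k$ then gives
$$1-x_k(1)\to1-2\theta+\theta/m_0=\min\{(\theta-1)^2,1\}.\qquad∎$$

## Appendix E: Proof for Theorem 4

In each construction we prescribe $O(\sqrt N)$ sizes. The remaining producers share a size $\alpha\to1$, chosen by continuity to give the required $g$. Price equilibria are selected arbitrarily.

Only bounded deviations need checking. A very large deviator earns at most $\max_j\rho_j$ per unit, by Proposition 1. Each $\rho_j$ is nonincreasing in the deviator's size, and by (6) all are below $c$ at a sufficiently large fixed size. On bounded ranges, (11) holds uniformly.

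### E.1 Part 1

Let $I=[1/(2\theta),1-1/\theta]$, which may be empty. For a finite measure $\nu$ on $I$, let $\delta_\nu$ be the premium of type $(1,\nu)$, and put
$$\Gamma_\nu(y)=y(1+\delta_\nu(y))-(1+y^2)/2.$$
If $\nu_l\to\nu$ weakly, a diagonal sequence of profiles approximating the $\nu_l$ has type $(1,\nu)$. Adding one producer of size $y$ and applying Theorem 2 gives $\delta_{\nu_l}(y)\to\delta_\nu(y)$. The convergence is uniform on $I$ by the Lipschitz bound.

By the Kakutani–Fan–Glicksberg theorem, some $\nu$ maximizes $\nu'\mapsto\int\Gamma_\nu\,d\nu'$ among measures on $I$ of mass at most $L$. If $\nu$ has mass $L$, then $\Gamma_\nu\ge0$ on its support, so $\delta_\nu\ge1/(2\theta^2)$ there. For these sizes the supremum in (1) is attained at some $\tau\le2\theta^3$, so $Q_m(2\theta^3)=m\ge1/(2\theta)$. This violates (3) for large $L$.

Hence, for large $L$, we have $\Gamma_\nu\le0$ on $I$, with equality on $\operatorname{supp}\nu$. Outside $I$, (4) gives $\Gamma_\nu\le0$. Writing $t=1+\delta_\nu$, we obtain
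$$y\,t(y)\le(1+y^2)/2,\quad\text{with equality on }P=\operatorname{supp}\nu\cup\{1\}.\tag{15}$$

Define $m_0$ and $g$ by (12). Give one producer size $m_0$, and realize $\nu$ with sizes in its support. By (15), $g\le\sqrt{2\theta-1}$. For $m\in P$,
$$1+\psi(m)=\frac1{2m}+\Big(\theta-\frac12\Big)m\ge\sqrt{2\theta-1}\ge g=1+\psi(m_0).$$
So $m_0$ minimizes $\psi$ among the sizes present, and the limiting markups are given by $t$.

A producer of size $m\in P$ earns $(1+m^2)/2$. The first entry of (11) yields at most $(g+m)^2/(4\theta)\le(1+m^2)/2$, by Cauchy–Schwarz. The second yields at most $(1+m^2)/2$, by (15).

The producer of size $m_0$ earns $\theta m_0^2$, which is the best the first entry allows. For the second entry, let $H=\min_P(1+\psi)$, attained at $m_1$. By (15), the convex function $t$ lies above the tangent to $(1+y^2)/(2y)$ at $m_1$. Evaluating at $m_0$ gives $Hm_0\ge1$.

Also $t(y)\ge H-\theta y$. This is immediate for $\theta\le1$. For $\theta>1$ it follows from $w(1)\ge H-1$, without which the integral in (3) would vanish near $\tau=1$ while equality is required.

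Hence $d=2\theta m_0-H$ is nonnegative, and $H\ge g$ gives $d\le m_0$. The second entry yields
$$y(t(y)+d-y)\le\frac{1+d^2}{2}\le\frac{(H+d)m_0}{2}=\theta m_0^2.$$

### E.2 Part 2

Put $e=\theta/(2\theta+1)$ and $g=\theta-1/2$. Here $\nu=0$, so $\delta(y)=(\theta-1-\theta y)^+$. Among the sizes present, $\psi$ is uniquely minimized at $1/2$.

Expression (11) is the maximum of three affine functions. Maximizing $y$ times each gives the following bounds.

| Size | Scaled profit | Bounds on deviation profit |
|---|---|---|
| $1$ | $1$ | $\frac{(2\theta+1)^2}{16\theta},\quad 1,\quad \frac{\theta+1}{4}$ |
| $e$ | $(\theta+1)e^2$ | $\frac{(\theta+e-1/2)^2}{4\theta},\quad\frac{(1+e)^2}{4},\quad(\theta+1)e^2$ |
| $1/2$ | $\theta/4$ | $\frac\theta4,\quad\frac{(1+e)^2}{4},\quad(\theta+1)e^2$ |

The first row holds because $2<\theta\le\theta_2<3$. The inequality $(1+e)^2/4\le(\theta+1)e^2$ is equivalent to $\theta\ge\theta_1$. The remaining ones follow from $\theta+e-1/2\le\theta$, $\theta+e=2(\theta+1)e$ and $4\theta(\theta+1)<(2\theta+1)^2$. These give
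$$\Big(\frac{\theta+e-1/2}{\theta+e}\Big)^2\le\Big(\frac{2\theta}{2\theta+1}\Big)^2\le\frac{\theta}{\theta+1},\qquad(\theta+1)e^2\le\frac\theta4.$$

### E.3 Part 3

Let $\theta<1$. Give producer $k$ size $m_0$, and give all others, the followers, size $\alpha$. Let $R(y)$ be the value of $\rho_k$ when one follower moves to $y$.

If $S'$ is the output of the other followers, the density of $S'+m_0W$ has derivative
$$\big(f_{S'}(x)-\mathbb Ef_{S'}(x-m_0U)\big)/m_0=o(h)$$
by Lemma 1. Hence $R'\sim-h$ and $R''=o(h)$, so $y(R(y)-c)$ has second derivative $-2h(1+o(1))$ on bounded ranges. The function $m_0(\rho_k-c)$ is concave in $m_0$.

Put $h_0=\varphi(z)/\sqrt{(2\theta-1)N}$ and $t=(\rho_k-c)/h_0$. Then $\alpha$ is a continuous function of $(t,m_0)$, and $h\sim h_0$. The first-order conditions for the two profit functions read
$$t-1+o(1)=0,\qquad t-\theta m_0+o(1)=0.$$
Apply the Poincaré–Miranda theorem on $|t-1|\le\zeta$, $|\theta m_0-1|\le2\zeta$, with $\zeta\to0$ slowly. It gives an exact solution with $(t,m_0)\to(1,1/\theta)$.

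By (11), the limiting deviation profits of a follower and of $k$ are
$$y\max\{3-1/\theta-\theta y,\;2-y\},\qquad y\max\{2-\theta y,\;3-\theta-y\}.$$
Their unique maximizers are $1$ and $1/\theta$, because $(\theta-1)^2(4\theta-1)>0$ and $(\theta-1)^2(4-\theta)>0$. So only deviations within an arbitrarily small fixed distance remain.

Before and after such a deviation, $k$ is the largest producer and has the strictly largest $\rho$. Proposition 1 gives $r_k=\rho_k$, so $k$ cannot gain. It also shows that each follower earns at least $\alpha(R(\alpha)-c)$ before deviating.

Suppose follower $i$ moves to $y$, and let $\ell$ be the lowest point of all supports. All unit revenues are at least $\ell$, and one equals $\ell$. Hence $r_k=\ell=R(y)$. The other followers share a common unit revenue and never bid below it. It must also equal $\ell$, since otherwise $k$ could sell all its output at a price above $\ell$.

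If $y\ge\alpha$, Proposition 1 gives $r_i=\ell$, and the deviation does not pay.

If $y<\alpha$, put $\zeta=\alpha/y-1$. Take a limit of active points $p$ of $i$ along which $x_i\to0$ and all $x_j$ converge. For another follower $j$, let $X$ have the limiting law of $D-S_{T(p)\setminus\{i,j\}}$. The inequality $u_i=r_i\ge r_j\ge u_j$ becomes
$$x_j\Pr(yW<X\le yW+\alpha U)\le\Pr(yW<X\le\alpha W).$$
Condition on $X=\alpha v$ with $0<v<B$. The left probability is at least $(v/B)\Pr(U>v)$, because the distribution function of $W$ is concave on $[0,B]$. The right probability is at most $\zeta v\Pr(U>v)$, and it vanishes for other $v$.

So either $x_j\le B\zeta$ or $\Pr(0<X<\alpha B)=0$. In the latter case $X\ge\alpha B$, since its support is an interval ending at $D$. Then $u_j=p\ge r_i$, so $r_i=\ell$.

We may therefore assume $x_j\le B\zeta$ for every other follower. A follower is rationed only if at least $N/(2B)$ followers bid below it. For small $\zeta$ and large $N$, this gives
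$$r_i-\ell\le p-u_j\le2^N(B\zeta)^{N/(2B)}\le2^{-N}\zeta^2.$$
This gain is smaller than the loss of order $h(y-\alpha)^2$ in $y(R(y)-c)$. No deviation is profitable. ∎
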